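\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{bm}
\usepackage{amsthm}
\usepackage{hyperref}

\title{Products of Random Matrices and Memory Loss in Fork-Join Networks with Finite Buffers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Ex}{\mathrm{E}}

\begin{document}

\maketitle

\begin{abstract}
A fork-join network with finite buffers has forgotten its initial state once the product of its random $(\max,+)$ transition matrices has rank one. We bound the number of factors required when all service times are independent. Let the network have $n$ nodes and diameter $d$, measured in buffer places. For exponential service, the mean number of factors is at most $Cnd^{2}$ with an absolute constant $C$, whatever the topology and the rates. The buffer contents then couple and mix in time at most $Cnd^{2}\gamma$, where $\gamma$ is the cycle time. There are networks that attain both bounds up to a constant factor. The first bound extends to service times whose logarithms have finite Fisher information. A polynomial bound also holds for networks of bounded degree with a common service distribution that has finite mean and no large atom at the top of its support. The proofs rest on an inequality which converts fluctuations of a matrix product into a lower bound on the probability that it has rank one.
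\\

\textit{Key-Words:} (max,+)-algebra, product of random matrices, memory loss, fork-join networks with blocking, mixing time, perfect sampling
\end{abstract}

\section{Introduction}

The departure epochs in a fork-join queueing network are obtained by applying a product of random $(\max,+)$ matrices to the initial state. For acyclic networks with infinite buffers, Krivulin \cite{Krivulin} used subadditivity of these products to obtain their limiting matrix and to bound the cycle time $\gamma$. With finite buffers, a stronger kind of limiting behaviour becomes possible. The product may reach rank one, and from then on the differences between departure epochs do not depend on the initial state. This is known as memory loss. The number $T$ of factors that it takes bounds the length of the transient regime and governs the cost of exact simulation. The problem addressed here is how large $T$ can be.

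We assume that all service times are independent. Let $n$ be the number of nodes, and let $d$ be the diameter defined in Section~\ref{S-MOD}. It does not exceed the largest buffer capacity times the ordinary diameter of the network. For exponential service we prove that
$$
\Ex[T]\leq Cnd^{2}
$$
with an absolute constant $C$, for every topology and all service rates. More generally, $n$ can be replaced by the total Fisher information $I$ of the logarithms of the service times, when $1\leq I<\infty$ (Theorem~\ref{T-FISH}). Discrete and other irregular distributions with finite means are covered under a restriction on their upper atoms in terms of the degree of the network (Theorem~\ref{T-ARB}). In the exponential case the buffer contents form a Markov chain, in general non-reversible and with exponentially many states. Its coupling time and mixing time are at most $Cnd^{2}\gamma$ (Theorem~\ref{T-MIX}). Neither $nd^{2}$ nor $nd^{2}\gamma$ can be improved in the worst case (Theorem~\ref{T-LOW}).

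The technique is as follows. A product that does not have rank one contains two disjoint optimal paths. If the entries of the product differ from each other by much less than they fluctuate, then the event that they all exceed their common median has probability close to $1/2$. Two disjoint paths exceed that level with probability at most $1/4$. The product must therefore have rank one with probability nearly $1/4$ or more. Subadditivity controls the differences between the entries, and a perturbation of the service times supplies the fluctuations.

The qualitative theory of memory loss is well developed. Mairesse \cite{Mairesse} characterized coupling with a unique stationary regime, and Merlet \cite{MerletMLP} showed that memory loss is generic. It underlies analytic expansions of the cycle time \cite{BaccelliHong} and limit theorems \cite{MerletCLT}. The usual way to establish it is to exhibit one favourable pattern of service times, whose probability is in general exponentially small in $n$. Bouillard and Gaujal \cite{BouillardGaujal} gave two perfect sampling algorithms for these networks, one based on matrix products and one on the Markov chain, and compared their running times experimentally. For identical exponential servers on a ring with unit buffers, Schmid and Sly \cite{SchmidSly} found the exact order of the mixing time from coalescence of geodesics, using planarity and exact solvability. For that network their bound is sharper than ours. We know of no earlier polynomial bound on $T$, or on the mixing time, that holds for all topologies.

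Our tools have the following origins. The estimate for disjoint paths is the inequality of van den Berg and Kesten \cite{BK}, which has been used to bound the number of disjoint geodesics in planar last passage percolation \cite{BHS}. Lower bounds on fluctuations by a small change of measure follow the method of Chatterjee \cite{Chatterjee}, and a rescaling of exponential weights also appears in \cite{SchmidSly}.

\section{Motivating Example and Algebraic Model}\label{S-MOD}

Take a connected acyclic fork-join network as in \cite{Krivulin}. Let the buffer on the arc $(i,j)$ have capacity $b_{ij}\geq1$, counting the customer in service at $j$. A node starts a service only when there is room in each of its output buffers. The $k$th departure epoch $x_{j}(k)$ from node $j$ and the $k$th service time $\tau_{jk}$ are then related by
$$
x_{j}(k)=\tau_{jk}+\max\Big\{x_{j}(k-1),\ \max_{(i,j)}x_{i}(k),\ \max_{(j,l)}x_{l}(k-b_{jl})\Big\}.
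$$

We work with a more general model, that of a stochastic event graph \cite{BCOQ}. By a \emph{network} we mean a strongly connected directed graph on the nodes $1,\ldots,n$, in which each arc $e$ carries an integer \emph{mark} $m_{e}\geq0$. Every node has a loop with mark $1$, and no cycle has total mark $0$. The dynamics are
\begin{equation}\label{E-DYN}
x_{j}(k)=\tau_{jk}+\max_{e=(i,j)}x_{i}(k-m_{e}),\qquad k\geq1.
\end{equation}
Throughout, the $\tau_{jk}$ are independent nonnegative random variables whose distribution depends only on $j$. In the example, each buffer gives a forward arc with mark $0$ and a backward arc with mark $b_{ij}$. Closed networks are also included.

Let $m$ be the largest mark, and let $\rho(i,j)$ be the least total mark of a path from $i$ to $j$, with $\rho(i,i)=0$. The \emph{diameter} of the network is
$$
d=\max\Big\{m,\ \max_{i,j}\rho(i,j)\Big\}.
$$

Write $\oplus$ for $\max$, $\otimes$ for $+$, and $\varepsilon=-\infty$, and extend the operations to matrices. The largest entry of a matrix or vector is denoted by $\|\cdot\|$. Let ${\cal T}_{k}={\rm diag}(\tau_{1k},\ldots,\tau_{nk})$. Let $G_{s}$ have the entry $0$ at $(i,j)$ if there is an arc $(i,j)$ with mark $s$, and $\varepsilon$ otherwise. Since $G_{0}$ is nilpotent, (\ref{E-DYN}) can be solved as
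$$
\bm{x}(k)=\bigoplus_{q=0}^{n-1}({\cal T}_{k}\otimes G_{0}^{T})^{q}\otimes{\cal T}_{k}\otimes\bigoplus_{s=1}^{m}G_{s}^{T}\otimes\bm{x}(k-s).
$$
Let $m_{i}$ be the largest mark of an arc leaving $i$. Collect the values $x_{i}(k-l)$ with $0\leq l<m_{i}$ into a vector $\bm{X}(k)$, of dimension at most $nd$. Then
$$
\bm{X}(k)=A(k)\otimes\bm{X}(k-1)=A_{k}\otimes\bm{X}(0),
\qquad
A_{k}=A(k)\otimes\cdots\otimes A(1),
$$
where the matrices $A(k)$ are i.i.d. Each row and each column of $A(k)$ contains a finite entry, and all finite entries are nonnegative. If the service times have finite means, the cycle time is $\gamma=\lim_{k}\|\bm{X}(k)\|/k$ for any finite $\bm{X}(0)$.

A matrix has \emph{rank one} if it equals $\bm{y}\otimes\bm{w}^{T}$ for two vectors with finite entries. Such a matrix maps every finite vector to $\bm{y}$ plus a constant. The \emph{memory loss time} is
$$
T=\min\{k\geq1:\ A_{k}\mbox{ has rank one}\}.
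$$
Rank one is preserved under multiplication by $A(k)$ on either side. Hence $T\leq k$ if and only if $A_{k}$ has rank one. By independence of consecutive blocks of $k$ factors,
\begin{equation}\label{E-GEO}
\Prob(T\leq k)\geq1/8
\quad\mbox{implies}\quad
\Prob(T>jk)\leq(7/8)^{j}\ \mbox{ and }\ \Ex[T]\leq8k.
\end{equation}

\section{Disjoint Paths and Matrix Products}\label{S-DIS}

Consider a finite acyclic directed graph whose vertices carry independent real random weights, some of which may be constant. The weight $\omega(\pi)$ of a path $\pi$ is the sum of the weights of its vertices. Fix a set of inputs and a set of outputs such that every input is joined by a path to every output. Let $Q_{up}$ be the largest weight of a path from the input $p$ to the output $u$. We call $Q$ a \emph{path matrix}. In this section, all paths lead from an input to an output.

\begin{lemma}\label{L-TWO}
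If $Q$ does not have rank one, then there are two vertex-disjoint paths whose weights are entries of $Q$.
\end{lemma}

\begin{proof}
A finite matrix has rank one if and only if $Q_{up}+Q_{vq}=Q_{uq}+Q_{vp}$ for all $u,v,p,q$. After exchanging $p$ and $q$ if necessary, we therefore have indices with
$$
Q_{up}+Q_{vq}>Q_{uq}+Q_{vp}.
$$
Take optimal paths from $p$ to $u$ and from $q$ to $v$. If they had a common vertex, exchanging their tails there would give paths from $p$ to $v$ and from $q$ to $u$ with the same total weight. This contradicts the inequality.
\end{proof}

The next lemma is a case of the van den Berg--Kesten inequality \cite{BK}. We include the standard splitting proof, because the weights have arbitrary distributions.

\begin{lemma}\label{L-BK}
For any real $a$, the probability that there are two vertex-disjoint paths, each of weight greater than $a$, is at most $\Prob(\|Q\|>a)^{2}$.
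\end{lemma}

\begin{proof}
Let $\omega_{1},\ldots,\omega_{N}$ be the weights, and let $\tilde\omega_{1},\ldots,\tilde\omega_{N}$ be an independent copy. Write $\omega^{s}(\pi)$ for the weight of $\pi$ when the copy is used at the first $s$ vertices. Let $F_{s}$ be the event that there are disjoint paths $\pi,\pi'$ with $\omega(\pi)>a$ and $\omega^{s}(\pi')>a$. The event in the statement is $F_{0}$, and $\Prob(F_{N})\leq\Prob(\|Q\|>a)^{2}$ by independence.

To compare $F_{s-1}$ with $F_{s}$, condition on all variables except $\omega_{s}$ and $\tilde\omega_{s}$. The pairs in which $\pi'$ avoids the vertex $s$ contribute the same event $\{\omega_{s}>t\}$ to both, for some $t\in[-\infty,\infty]$. In the other pairs $\pi$ avoids $s$. They contribute $\{\omega_{s}>t'\}$ to $F_{s-1}$ and $\{\tilde\omega_{s}>t'\}$ to $F_{s}$, for some $t'\in[-\infty,\infty]$. Put $P=\Prob(\omega_{s}>t)$ and $P'=\Prob(\omega_{s}>t')$. The conditional probabilities of $F_{s-1}$ and $F_{s}$ are $\max(P,P')$ and $P+P'-PP'$. Thus $\Prob(F_{s-1})\leq\Prob(F_{s})$.
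\end{proof}

\begin{theorem}\label{T-RANK}
For any path matrix $Q$ and any real $a$,
$$
\Prob(Q\mbox{ has rank one})
\geq
\Prob\Big(\min_{u,p}Q_{up}>a\Big)-\Prob\Big(\max_{u,p}Q_{up}>a\Big)^{2}.
$$
\end{theorem}

\begin{proof}
If all entries exceed $a$ and $Q$ does not have rank one, then Lemma~\ref{L-TWO} gives two disjoint paths of weight greater than $a$. Apply Lemma~\ref{L-BK}.
\end{proof}

Neither the size of the graph nor the dimension of $Q$ enters this inequality.

\section{Subadditivity and a Criterion for Memory Loss}\label{S-SUB}

We unfold the network in time. For $k\geq1$, the vertex $(j,k)$ belongs to \emph{round} $k$, has weight $\tau_{jk}$, and receives an arc from $(i,k-m_{e})$ for each arc $e=(i,j)$ of the network. The inputs are the vertices $(i,-l)$ with $0\leq l<m_{i}$, and they have weight $0$. The resulting graph is acyclic, and rounds do not decrease along its paths. By (\ref{E-DYN}), the entries of $A_{k}$ are the largest weights of paths from the inputs to the outputs $(j,k-l)$, $0\leq l<m_{j}$.

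A path of total mark at most $d$ can be extended by loops. Consequently,
\begin{equation}\label{E-CON}
(i,s)\mbox{ is joined to }(j,t)\mbox{ whenever }s\geq1\mbox{ and }t\geq s+d.
\end{equation}

For $0\leq s<t$, let $L(s,t)$ be the largest weight of a path lying in the rounds $s+1,\ldots,t$. It has the same distribution as $L_{t-s}$, where $L_{k}=L(0,k)$. Variables $L(s,t)$ that involve disjoint sets of rounds are independent. Using the loops, an optimal path for $L_{k}$ can be taken to start in round $1$ and end in round $k$. In particular, $L_{k}=\max_{j}x_{j}(k)$ when $\bm{X}(0)=\bm{0}$.

\begin{lemma}\label{L-SUB}
The following statements hold.
\begin{itemize}
\item[(a)] $L(s,u)\leq L(s,t)+L(t,u)$ for $s<t<u$.
\item[(b)] $L(s,u)\geq L(s,t)+L(t+d,u)$ for $s<t<u-d$.
\item[(c)] If $k>4d$, then every entry of $A_{k}$ lies between
$$
L_{k}-L(0,2d)-L(k-2d,k)\quad\mbox{and}\quad L_{k}.
$$
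\item[(d)] If the service times have finite means, then $k\gamma\leq\Ex[L_{k}]\leq(k+d)\gamma$, and $\max_{i}\Ex[\tau_{i1}]\leq\gamma\leq\sum_{i}\Ex[\tau_{i1}]$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), cut a path after its last vertex in a round not exceeding $t$. For (b), join the two optimal paths by (\ref{E-CON}), and recall that the weights are nonnegative.

The upper bound in (c) is clear. Each input has an arc into one of the rounds $1,\ldots,d$, and each output lies in a round greater than $k-d$. By (\ref{E-CON}), an optimal path for $L(2d,k-2d)$ extends to a path from any input to any output. Every entry is thus at least $L(2d,k-2d)$, and (a) gives the lower bound.

By (a) and Kingman's subadditive ergodic theorem \cite{Kingman}, $L_{k}/k$ converges almost surely and in mean to $\inf_{k}\Ex[L_{k}]/k$. This limit is $\gamma$. By (b), $\Ex[L_{r(k+d)}]\geq r\Ex[L_{k}]$. Dividing by $r$ and letting $r\to\infty$ gives $\Ex[L_{k}]\leq(k+d)\gamma$. Finally, $L_{k}$ is at least the total service time of any one node in the first $k$ rounds, and at most the total for all nodes.
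\end{proof}

The criterion below puts no restriction on the service distributions.

\begin{theorem}\label{T-CRIT}
Let $k>4d$, let $a$ be a median of $L_{k}$, and let $\beta\geq0$. Then
$$
\Prob(T\leq k)\geq\frac{1}{4}-\Prob(a\leq L_{k}\leq a+2\beta)-2\Prob(L_{2d}>\beta).
$$
\end{theorem}

\begin{proof}
By Lemma~\ref{L-SUB}(c), $A_{k}$ is a path matrix, and $\Prob(\|A_{k}\|>a)\leq1/2$. All its entries exceed $a$ if $L_{k}>a+2\beta$ and neither $L(0,2d)$ nor $L(k-2d,k)$ exceeds $\beta$. This event has probability at least
$$
\frac{1}{2}-\Prob(a\leq L_{k}\leq a+2\beta)-2\Prob(L_{2d}>\beta).
$$
It remains to apply Theorem~\ref{T-RANK}.
\end{proof}

\section{Evaluation of Bounds on the Memory Loss Time}\label{S-EVAL}

\subsection*{Service times with finite information}

Suppose that $\tau_{i1}>0$ and that $\log\tau_{i1}$ has an absolutely continuous density $f_{i}$. Define
$$
J_{i}=\int_{\{f_{i}>0\}}\frac{f_{i}'(y)^{2}}{f_{i}(y)}\,dy.
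$$
We also allow nodes with $\tau_{i1}\equiv0$, provided that not all nodes are of this kind, and put $J_{i}=0$ for them. Such nodes are used to model blocking after service. We say that the network has \emph{finite information} if every node is of one of these two kinds and
$$
I=\max\Big\{1,\ \sum_{i=1}^{n}J_{i}\Big\}<\infty.
$$

The number $J_{i}$ does not depend on the scale of $\tau_{i1}$. It equals $1$ for an exponential distribution, $\nu$ for a gamma distribution of shape $\nu$, and $\nu^{2}$ for a Weibull distribution of shape $\nu$. For a lognormal distribution it is the reciprocal of the variance of $\log\tau_{i1}$. It is at most $1$ for any mixture of exponential distributions, even one with infinite mean.

\begin{lemma}\label{L-ANTI}
If the network has finite information, then $L_{k}$ is positive, its distribution has no atoms, and for $0<a<a'$,
$$
\Prob(a\leq L_{k}\leq a')\leq\frac{1}{2}\sqrt{Ik}\,\log(a'/a).
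$$
\end{lemma}

\begin{proof}
Let $F$ be the joint density of the logarithms of the nonzero service times in the first $k$ rounds. Its derivative in the direction $\bm{1}=(1,\ldots,1)$ is $FS$, where $S$ is a sum of terms $f_{i}'/f_{i}$, one for each variable. Under $F$ these terms are independent and have mean $0$, so that $\Ex[S^{2}]\leq Ik$. For $s>0$ it follows that
$$
\frac{1}{2}\int|F(\bm{y}-s\bm{1})-F(\bm{y})|\,d\bm{y}
\leq\frac{s}{2}\,\Ex|S|
\leq\frac{s}{2}\sqrt{Ik}.
$$
The shift by $s\bm{1}$ multiplies $L_{k}$ by $e^{s}$. Therefore
$$
\Prob(L_{k}\leq a')-\Prob(L_{k}\leq e^{-s}a')\leq\frac{s}{2}\sqrt{Ik}.
$$
Since $L_{k}>0$, letting $s\to0$ shows that there are no atoms. Now take $s=\log(a'/a)$.
\end{proof}

\begin{theorem}\label{T-FISH}
There is an absolute constant $C$ such that every network with finite information satisfies
$$
\Ex[T]\leq CId^{2},
\qquad
\Prob(T>t)\leq2\exp\Big(-\frac{t}{CId^{2}}\Big),\quad t\geq0.
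$$
In particular, $\Ex[T]\leq Cnd^{2}$ for exponential service times with arbitrary rates.
\end{theorem}

\begin{proof}
By Lemma~\ref{L-ANTI}, we can choose $\beta>0$ with
\begin{equation}\label{E-BETA}
\Prob(L_{2d}>\beta)=1/32.
\end{equation}
Put $r=\lceil2^{22}Id\rceil$ and $k=3dr$, so that $3\cdot2^{22}Id^{2}\leq k\leq2^{24}Id^{2}$. Let $a$ be a median of $L_{k}$.

By Lemma~\ref{L-SUB}(b),
$$
L_{k}\geq\sum_{j=0}^{r-1}L(3dj,\,3dj+2d).
$$
The number of terms that exceed $\beta$ is binomial with parameters $r$ and $1/32$. By Chebyshev's inequality, it is less than $r/64$ with probability at most $128/r<1/2$. Hence
$$
a\geq\frac{\beta r}{64}=\frac{\beta k}{192d}.
$$
Lemma~\ref{L-ANTI} now gives
\begin{equation}\label{E-ANTI}
\Prob(a\leq L_{k}\leq a+2\beta)\leq\frac{\beta}{a}\sqrt{Ik}\leq192\,d\sqrt{I/k}\leq\frac{1}{16}.
\end{equation}
By Theorem~\ref{T-CRIT}, $\Prob(T\leq k)\geq1/8$. Both bounds follow from (\ref{E-GEO}), with $C=2^{27}$.
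\end{proof}

No attempt has been made to optimize the constant. The proof uses no moments, because $\beta$ is a quantile rather than a mean.

\subsection*{General service times}

The next theorem requires no density. Let $\Delta$ be the largest number of arcs, loops included, that leave a node.

\begin{theorem}\label{T-ARB}
Suppose that the service times have finite means. Suppose also that there are numbers $\theta<1/\Delta$, $\alpha>0$, $h>0$ and $c_{1},\ldots,c_{n}$ such that, for every $i$,
$$
\Prob(\tau_{i1}>c_{i})\leq\theta,
\qquad
\Prob(\tau_{i1}\geq c_{i}+h)\geq\alpha.
$$
Then
$$
\Ex[T]\leq C\,n\,(md\gamma/h)^{2},
$$
where $C$ depends only on $\Delta$, $\theta$ and $\alpha$.
\end{theorem}

If all nodes have the same distribution, such numbers exist precisely when its mass at its essential supremum is less than $1/\Delta$. This includes every unbounded distribution and every distribution without atoms. Since $m\leq d$ and $\gamma\leq n\Ex[\tau_{11}]$, the bound is then polynomial in $n$ and $d$ for a fixed distribution and a fixed $\Delta$.

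\begin{proof}
As $\theta<1$, we have $c_{i}\geq0$, and so $\gamma\geq\alpha h$. Put $\beta=96d\gamma$. By Lemma~\ref{L-SUB}(d) and Markov's inequality, $\Prob(L_{2d}>\beta)\leq1/32$. Put
$$
k=\lceil Kn(md\gamma/h)^{2}\rceil,
$$
where $K$ will be taken large in terms of $\Delta$, $\theta$ and $\alpha$ only. Then $k/m\geq K\alpha^{2}nd^{2}$, and in particular $k>4d$ for large $K$. By Theorem~\ref{T-CRIT} and (\ref{E-GEO}), it is enough to prove that
\begin{equation}\label{E-GOAL}
\Prob(a\leq L_{k}\leq a+2\beta)\leq1/16\quad\mbox{for every }a.
\end{equation}

We begin with a path count of a kind that is standard in percolation \cite{Kesten}. Call a vertex $(i,s)$ \emph{low} if $\tau_{is}\leq c_{i}$. Choose $\eta\in(0,1/2)$ so small that
$$
\kappa=\Delta e^{H(\eta)}\theta^{1-\eta}<1,
\qquad
H(\eta)=-\eta\log\eta-(1-\eta)\log(1-\eta).
$$
A given path with $\ell$ vertices has at most $\eta\ell$ low vertices with probability at most $e^{H(\eta)\ell}\theta^{(1-\eta)\ell}$. At most $n\Delta^{\ell}$ paths with $\ell$ vertices start in round $1$. A path from round $1$ to round $k$ has at least $k/m$ vertices. Hence every such path has at least $\eta k/m$ low vertices, except on an event of probability at most
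$$
\frac{n\kappa^{k/m}}{1-\kappa}\leq\frac{n\kappa^{K\alpha^{2}n}}{1-\kappa}\leq\frac{1}{64}
$$
for large $K$.

Next we perturb the weights. Put $\delta=1/(64\sqrt{nk})$. Independently at each of the $nk$ vertices, with probability $\delta$, replace the weight $\tau$ by $\max(\tau,\tilde\tau)$, where $\tilde\tau$ is an independent copy of $\tau$. Let $L_{k}'\geq L_{k}$ be the new value of $L_{k}$. The law of $\max(\tau,\tilde\tau)$ has density at most $2$ with respect to the law of $\tau$. The law of each new weight therefore has a density with values in $[1-\delta,1+\delta]$. By the Cauchy--Schwarz inequality, the total variation distance between the old and new joint laws is at most
\begin{equation}\label{E-TV}
\frac{1}{2}\sqrt{(1+\delta^{2})^{nk}-1}\leq\frac{1}{64}.
\end{equation}

Condition on the original weights, outside the exceptional event above. Fix an optimal path for $L_{k}$ from round $1$ to round $k$. Each of its low vertices independently gains at least $h$ with probability at least $\delta\alpha$. The mean number $M$ of such gains satisfies
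$$
M\geq\frac{\delta\alpha\eta k}{m}\geq\frac{\alpha\eta\sqrt{K}}{64}\cdot\frac{d\gamma}{h}.
$$
For large $K$ we have $M\geq256$ and $hM/2>2\beta$. By Chebyshev's inequality, there are at most $M/2$ gains with conditional probability at most $4/M\leq1/64$. Thus $\Prob(L_{k}'-L_{k}\leq2\beta)\leq1/32$.

Finally,
$$
\Prob(a\leq L_{k}\leq a+2\beta)
\leq
\Prob(L_{k}'-L_{k}\leq2\beta)+\Prob(L_{k}\leq a+2\beta<L_{k}').
$$
Since $L_{k}'\geq L_{k}$, the last term equals $\Prob(L_{k}'>a+2\beta)-\Prob(L_{k}>a+2\beta)$. It is at most $1/64$ by (\ref{E-TV}). This proves (\ref{E-GOAL}).
\end{proof}

\subsection*{Exact evaluation by simulation}

Backward coupling \cite{Mairesse,ProppWilson,BouillardGaujal} turns these bounds into a method of performance evaluation. Extend the i.i.d.\ sequence $A(k)$ to $k\leq0$. Let $T'$ be the least $k$ for which $A(0)\otimes\cdots\otimes A(1-k)$ has rank one. Let $\bm{Y}$ be a column of that matrix, normalized so that $\|\bm{Y}\|=0$.

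\begin{corollary}\label{C-SIM}
Assume the conditions of Theorem~\ref{T-FISH} or of Theorem~\ref{T-ARB}. Then $T'$ has the same law as $T$, and the law of $\bm{Y}$ is the unique stationary law of $\bm{X}(k)-\|\bm{X}(k)\|$. For every finite $\bm{X}(0)$, the total variation distance from this law after $k$ steps is at most $\Prob(T>k)$. If the service times have finite means, then
$$
\gamma=\Ex\|A(1)\otimes\bm{Y}\|.
$$
\end{corollary}

\begin{proof}
The backward product of $k$ factors has the law of $A_{k}$, so that $\Prob(T'\leq k)=\Prob(T\leq k)$. For $k\geq T'$ it maps every finite vector to $\bm{Y}$ plus a constant. This gives the bound on the distance and uniqueness. The same construction started at time $1$ yields the normalization of $A(1)\otimes\bm{Y}$, which proves stationarity.

Take $\bm{X}(0)=\bm{Y}$. The increments of $\|\bm{X}(k)\|$ are nonnegative and identically distributed, and so $\Ex\|\bm{X}(k)\|=k\Ex\|A(1)\otimes\bm{Y}\|$. By Lemma~\ref{L-SUB}(c), $\Ex\|\bm{X}(k)\|$ differs from $\Ex[L_{k}]$ by a bounded amount. Divide by $k$ and let $k\to\infty$.
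\end{proof}

The product can be computed column by column from (\ref{E-DYN}), doubling $k$ until it has rank one. An exact stationary sample, and with finite means an unbiased estimate of the cycle time, are thus obtained in an expected number of arithmetic operations polynomial in $n$, $d$ and $\Ex[T]$.

\section{Evaluation of Bounds on the Mixing Time}\label{S-MIX}

Let $n\geq2$, and let the service times at node $i$ be exponential with rate $\lambda_{i}$. We now observe the network in real time. Let $z_{i}(t)$ be the counter of completed services at node $i$. The counters range over
$$
{\cal Z}=\{\bm{z}\in\mathbb{Z}^{n}:\ z_{j}\leq z_{i}+m_{e}\mbox{ for every arc }e=(i,j)\}.
$$
The content of the arc $e=(i,j)$ is $m_{e}+z_{i}-z_{j}$. The vector of contents determines $\bm{z}$ up to an additive constant, and it is a finite Markov chain.

Give each node $j$ an independent Poisson clock of rate $\lambda_{j}$. When the clock rings, $z_{j}$ increases by one if all arcs entering $j$ have positive content. Otherwise nothing happens. The same clocks drive the chain from all initial states at once. Let $S$ be the first time at which all these trajectories of contents have merged. This is the coupling used for perfect sampling of Markovian event graphs in \cite{BouillardGaujal}. Let $t_{\rm mix}$ be the least time at which the chain is within $1/4$ of its stationary law in total variation, from every initial state.

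\begin{theorem}\label{T-MIX}
There is an absolute constant $C$ such that, for every network with exponential service times,
$$
\Ex[S]\leq Cnd^{2}\gamma,
\qquad
t_{\rm mix}\leq Cnd^{2}\gamma.
$$
\end{theorem}

\begin{proof}
In this proof, matrix products are taken in the $(\min,+)$-algebra and written with $\odot$. Define $D_{ji}=\rho(i,j)$. Then $D\odot D=D$, and $D\odot\bm{z}=\bm{z}$ for $\bm{z}\in{\cal Z}$. Let $U_{j}$ be the diagonal matrix with $1$ at position $j$ and $0$ elsewhere on the diagonal.

A ring at $j$ replaces $\bm{z}$ by $D\odot U_{j}\odot\bm{z}$. Indeed, this operation leaves the other coordinates unchanged, and for $\bm{z}\in{\cal Z}$ its $j$th coordinate is
$$
\min\Big\{z_{j}+1,\ \min_{i\neq j}(z_{i}+\rho(i,j))\Big\}
=\min_{e=(i,j)}(z_{i}+m_{e}).
$$
Hence $\bm{z}(t)=B_{t}\odot\bm{z}(0)$, where $B_{t}$ is obtained from $D$ by multiplying on the left by $D\odot U_{j}$ at each ring of $j$ up to time $t$. If $B_{t}$ has rank one, then $S\leq t$. Since $B_{t}=D\odot B_{t}\odot D$, any two entries of $B_{t}$ differ by at most $2d$.

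Divide $[0,t]$ into $N$ equal intervals. Let $\Xi_{s}$ be the diagonal matrix of the numbers of rings in the $s$th interval, and put
$$
B_{t}^{N}=D\odot\Xi_{N}\odot D\odot\cdots\odot D\odot\Xi_{1}\odot D.
$$
The matrix $-B_{t}^{N}$ is a path matrix in the sense of Section~\ref{S-DIS}. Its graph has a vertex with a random weight for each diagonal entry of each $\Xi_{s}$, a vertex with a constant weight for each entry of each factor $D$, and inputs and outputs of weight $0$. Moreover, $B_{t}^{N}=B_{t}$ unless two rings fall into one interval, and the probability of this tends to $0$ as $N\to\infty$. Let $Z_{t}$ be the least entry of $B_{t}$. Theorem~\ref{T-RANK} gives, in the limit,
\begin{equation}\label{E-POI}
\Prob(S\leq t)\geq\Prob(Z_{t}<k-2d)-\Prob(Z_{t}<k)^{2}
\end{equation}
for every integer $k$.

If $\bm{z}(0)=\bm{0}$, then $Z_{t}=\min_{j}z_{j}(t)$. By the memoryless property of the exponential distribution, the completion epochs have the law of the solution of (\ref{E-DYN}) with zero initial data. Therefore $\Prob(Z_{t}<l)=\Prob(L_{l}>t)$ for every $l\geq1$.

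Take $k$, $\beta$ and $a$ from the proof of Theorem~\ref{T-FISH}, with $I=n$, and put $t=a$. Then $\Prob(Z_{a}<k)=1/2$. By Lemma~\ref{L-SUB}(a), (\ref{E-BETA}) and (\ref{E-ANTI}),
$$
\Prob(Z_{a}<k-2d)=\Prob(L_{k-2d}>a)
\geq\Prob(L_{k}>a+\beta)-\Prob(L_{2d}>\beta)
\geq\frac{1}{2}-\frac{1}{16}-\frac{1}{32}.
$$
Thus (\ref{E-POI}) yields $\Prob(S\leq a)\geq1/8$. The clocks have stationary independent increments, so that $\Ex[S]\leq8a$. By Markov's inequality and Lemma~\ref{L-SUB}(d),
$$
a\leq2\Ex[L_{k}]\leq2(k+d)\gamma\leq2^{26}nd^{2}\gamma.
$$
Finally, the distance from the stationary law at time $t$ is at most $\Prob(S>t)$. Hence $t_{\rm mix}\leq4\Ex[S]$.
\end{proof}

As an illustration, take $n$ servers in tandem with unit buffers. This is the totally asymmetric exclusion process on $n-1$ sites, with open boundaries and arbitrary bond rates. Here $d=n-1$. A path from round $1$ to round $k$ has at most $2k+n$ vertices, and there are at most $n3^{2k+n}$ such paths. With $\lambda=\min_{i}\lambda_{i}$, we have $\Ex[e^{\lambda\tau_{i1}/2}]\leq2$. Summing this exponential moment over the paths gives $\gamma\leq(4\log6)/\lambda$. The mixing time is therefore $O(n^{3}/\lambda)$, whatever the other rates are.

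\section{Lower Bounds}\label{S-LOW}

A \emph{module} is a chain of $r$ servers with unit buffers, together with one more unit buffer leading directly from its first server to its last. It processes one customer at a time. Take two modules, on the nodes $1,\ldots,r$ and $r+1,\ldots,2r$, and connect node $r$ to node $r+1$ by a buffer of capacity $b$. This is an acyclic fork-join network with $n=2r$ and $b\leq d\leq b+2$.

\begin{theorem}\label{T-LOW}
Let $r\geq3$ and $b\geq32$, and let all service times in this network be exponential with rate $1$. Then
$$
\Ex[T]\geq2^{-16}nd^{2},
\qquad
t_{\rm mix}\geq2^{-16}nd^{2}\gamma.
$$
\end{theorem}

\begin{proof}
Fix $k\geq1$. Let $W$ be the largest absolute difference between $rl$ and the total service time of a module in the first $l$ rounds, over $l\leq k$ and both modules. Suppose that $W\leq rb/32$, so that $r+2W\leq rb/8$. We examine the four entries of $A_{k}$ with inputs $(r,0)$, $(2r,0)$ and outputs $(r,k)$, $(2r,k)$.

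Each module has a path through all its vertices in the rounds $1,\ldots,k$. The two entries whose input and output lie in the same module therefore have sum at least $2rk-2W$.

The first step from either input leads to round $1$ of its own module. A portion of a path that stays in one module from round $s$ to round $t$ has weight at most $r(t-s)+r+2W$. A crossing to the second module leaves the round unchanged, and a crossing back increases it by $b$. A path with $N$ portions and $g$ backward crossings thus has weight at most
$$
r(k-1-gb)+Nrb/8.
$$
From the first module to the second, $N=2g+2$, and the weight is at most $rk+rb/4$. From the second to the first, $N=2g$ with $g\geq1$, and the weight is at most $rk-3rb/4$. The other two entries consequently have sum at most $2rk-rb/2<2rk-2W$, and $A_{k}$ does not have rank one.

By Kolmogorov's inequality, $\Prob(W>rb/32)\leq2^{11}k/(rb^{2})$. This is at most $1/2$ when $k\leq2^{-12}rb^{2}$. It follows that $\Ex[T]\geq2^{-13}rb^{2}\geq2^{-16}nd^{2}$.

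For the mixing time, let $y=z_{r}-z_{r+1}$ be the content of the connecting buffer, and put
$$
V=\sum_{i=1}^{r}z_{i}-\sum_{i=r+1}^{2r}z_{i}.
$$
The counters in a module are nonincreasing along the chain and differ by at most one. Hence $0\leq V-ry\leq2r$. While $0<y<b$, exactly one server is working in each module, and $V$ is a simple random walk with rate $1$ in each direction.

Start with both modules empty, and with either $y=\lfloor b/4\rfloor$ or $y=\lceil3b/4\rceil$. As long as $V$ stays within $rb/16$ of its initial value, $y$ stays in $(0,b/2)$ in the first case and in $(b/2,b)$ in the second. By Kolmogorov's inequality, this remains so up to time $2^{-12}r^{2}b^{2}$ with probability at least $7/8$. Up to that time the two laws of $y$ are at distance at least $3/4$. Therefore $t_{\rm mix}\geq2^{-12}r^{2}b^{2}$. Since $\gamma\leq n=2r$ and $d\leq2b$, the second bound follows.
\end{proof}

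We close by showing that some restriction on atoms is needed in Theorem~\ref{T-ARB}. If all service times in the network above equal $1$, then $W=0$ and $T=\infty$. Random service times can also be too concentrated. Take two complete directed graphs on $r\geq2$ nodes with all marks equal to $1$, and connect them by one arc of mark $3$ in each direction, so that $d=5$. Let the service times be $0$ or $1$ with equal probabilities. With probability at least $1-2k2^{-r}$, each of the two parts has a service time $1$ in each of the first $k$ rounds. On this event, the entry of $A_{k}$ from $(i,0)$ to $(j,k)$ is at least $k-1$ when $i$ and $j$ lie in the same part. It is at most $k-2$ otherwise, because a crossing skips two rounds. Thus $\Prob(T>2^{r-2})\geq1/2$, and the memory loss time is exponential in $n$.

\end{document}
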